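# A Square-Root Law for Stochastic Optimization under Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic optimization under semi-bandit feedback, a learner repeatedly chooses a policy that probes $n$ independent items with unknown distributions, and it sees only the items it probes. Known regret bounds are tied to particular conditions on real-valued items. Hu and Ghuge (2026) obtain $\widetilde O(\sqrt{nT})$ under strong monotonicity and $\widetilde O(n^{3/4}\sqrt T)$ under monotonicity and bounded variation. We ask what determines the regret in general.

We find the minimax regret, up to logarithmic factors, for every outcome space and every regularity condition on continuation values that is preserved by nondecreasing contractions. It is $\min\{T,\sqrt n\,W_T\}$, where $W_T$ is the Rademacher complexity of the one-item function class after magnification by $\sqrt n$. The lower bound holds under full feedback. The formula explains both exponents above and shows that $3/4$ is minimax optimal under bounded variation alone. It also shows that conditions on superlevel sets are governed by VC dimension.

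We then give an online-to-offline reduction for strongly monotone problems with vector-valued items. If each item is an unknown monotone function of $d\ge2$ hidden factors, one oracle call per round gives approximation regret $\widetilde O(\sqrt n\,T^{1-1/d})$, and this rate is optimal. Thus the rate $\sqrt{nT}$ extends to two factors and no further.

**Keywords.** Online Learning, Semi-Bandit Feedback, Minimax Regret, Product Distributions, Stochastic Orders

## 1 Introduction

Optimal stopping, search and stochastic packing all ask for a policy that probes independent random items one at a time. If the distributions are unknown, they must be learned from the items that earlier policies happened to probe. Agarwal et al. (2026) gave a general method for obtaining regret of order $\sqrt T$ in this model. Later work has sharpened the dependence on the number $n$ of items.

These improvements have come one assumption at a time. Hu and Ghuge (2026) prove $\widetilde O(\sqrt{nT})$ for strongly monotone problems. For monotone problems whose policies have bounded variation in each item, they prove $\widetilde O(n^{3/4}\sqrt T)$ and show that the exponent is sharp for their algorithm. Harada et al. (2026) prove $\widetilde\Theta(\sqrt{nsT})$ when the superlevel sets of continuation values consist of $s$ intervals.

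Each of these arguments uses the order of the real line. They give no common reason for the different exponents, and no general treatment of items such as a job with a size and a reward, or a buyer with a vector of values. *For an arbitrary kind of item and an arbitrary regularity condition, what is the optimal regret?*

We answer this with one formula, under a mild closure assumption on the condition. Passing from one item to $n$ items costs $\sqrt n$ twice: the regularity condition is weakened by a factor $\sqrt n$, and the resulting one-item regret is multiplied by $\sqrt n$. Monotonicity is scale-free, so it pays only once. Variation $1$ becomes variation $\sqrt n$, which costs $n^{1/4}\sqrt T$ for one item and therefore $n^{3/4}\sqrt T$ in total.

The formula also shows that monotonicity alone permits linear regret as soon as items have two coordinates. Our second result identifies a nonparametric family of vector-valued distributions for which an efficient reduction exists, and determines its optimal rate.

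**Organization.** This section continues with the model, the results, preliminaries and related work. Section 2 proves the general formula, and Section 3 treats monotone problems with vector-valued items. Section 4 contains applications.

### 1.1 Problem Setup

**Stochastic optimization.** We use the model of Hu and Ghuge (2026), with outcomes in an arbitrary measurable space $\mathcal X$. Item $i\in[n]$ has outcome $X_i\sim D_i$, and $\mathbf D=\prod_iD_i$. A deterministic policy $\sigma$ probes items adaptively, each at most once. It receives a reward in $[0,1]$ determined by the policy and its transcript. A *problem* is a set of feasible policies.

Write $R(\sigma\mid\mathbf P)$ for the expected reward under a product distribution $\mathbf P$, and $\mathrm{OPT}(\mathbf P)$ for its supremum over feasible policies. Let $\pi_i^{\mathbf P}(\sigma)$ be the probability that $\sigma$ probes item $i$. An *$\alpha$-approximation oracle* maps each $\mathbf P$ to a feasible policy $\mathcal O(\mathbf P)$ with $R(\mathcal O(\mathbf P)\mid\mathbf P)\ge\alpha\,\mathrm{OPT}(\mathbf P)$. It is *exact* if $\alpha=1$.

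**The online semi-bandit setting.** In each of $T\ge2$ rounds, the learner runs a feasible policy $\sigma^t$ on fresh outcomes and observes the probed ones. Its $\alpha$-regret is
$$\sum_{t=1}^T\bigl(\alpha\,\mathrm{OPT}(\mathbf D)-R(\sigma^t\mid\mathbf D)\bigr),$$
and its regret is the case $\alpha=1$.

Let $N_i^t$ count the observations of item $i$ before round $t$. We regard these observations as successive entries of an i.i.d. sequence, and write $\widehat D_{i,m}$ for the empirical distribution of the first $m$. We assume that the suprema and selections below are measurable.

### 1.2 Results and Techniques

Suppose that $\sigma$ probes item $i$ after history $h$. Its *continuation function* under $\mathbf P$ maps $x\in\mathcal X$ to the expected final reward given $h$ and $X_i=x$, with the unprobed items drawn from $\mathbf P$.

**Definition 1.1 (Regularity).** A *regularity class* is a set $\mathcal F$ of functions $\mathcal X\to[0,1]$ with two properties.

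1. If $f\in\mathcal F$ and $\psi:[0,1]\to[0,1]$ is nondecreasing and $1$-Lipschitz, then $\psi\circ f\in\mathcal F$.
2. Some $f\in\mathcal F$ takes both of the values $0$ and $1$.

A policy is *$\mathcal F$-regular at $\mathbf P$* if all its continuation functions under $\mathbf P$ lie in $\mathcal F$. An oracle is *$\mathcal F$-regular* if $\mathcal O(\mathbf P)$ is $\mathcal F$-regular at $\mathbf P$ for every $\mathbf P$.

Monotone functions, functions of bounded variation and Lipschitz functions all form regularity classes. So do functions whose superlevel sets lie in a given family.

**Definition 1.2 (Magnification and complexity).** Let
$$\mathcal F_n:=\{g:\mathcal X\to[0,1]\ :\ g/\sqrt n\in\mathcal F\}.$$
For a function class $\mathcal G$ and independent uniform signs $\varepsilon_j$, let
$$W_m(\mathcal G):=\sup_{x,y\in\mathcal X^m}\ \mathbb E\,\sup_{g\in\mathcal G}\ \sum_{j=1}^m\varepsilon_j\bigl(g(x_j)-g(y_j)\bigr).$$

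The quantity $W_m$ is the worst-case Rademacher complexity, in a form that ignores additive constants.

**Theorem 1.1 (Informal).** For every regularity class $\mathcal F$, the largest minimax regret among problems with an $\mathcal F$-regular exact oracle is
$$\widetilde\Theta\Bigl(\min\bigl\{T,\ \sqrt n\;W_T(\mathcal F_n)\bigr\}\Bigr).$$
This holds under semi-bandit feedback and under full feedback. The hidden factors do not depend on $\mathcal F$ or $\mathcal X$.

The upper bound extends to $\alpha$-regret. In general the learner searches over a confidence set, so we make no claim about its running time. For monotone problems on the line, the algorithm of Hu and Ghuge attains the same bound with one oracle call per round and no knowledge of $\mathcal F$.

The scale $n^{-1/2}$ arises because the conditional variances along an execution sum to $O(1)$, so an average probe has variance $O(1/n)$. Our main estimate shows that the complexity of $\mathcal F$ at this one scale controls all the others. We cut a continuation function into slices of height $n^{-1/2}$ and charge each slice to the mass of the slice beneath it. For the lower bound, we add up $n$ independent one-item problems at the same scale.

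Our second result concerns $\mathcal X=[0,1]^p$ with the coordinatewise order. An *upper set* is a Borel set that is closed under increasing coordinates. Write $P\preceq Q$ if $P(A)\le Q(A)$ for every upper set $A$, and compare product distributions item by item.

A problem is *monotone* if $\mathbf P\preceq\mathbf Q$ implies $\mathrm{OPT}(\mathbf P)\le\mathrm{OPT}(\mathbf Q)$. Following Hu and Ghuge, a problem and its oracle are *strongly monotone* if, in addition, $R(\mathcal O(\mathbf P)\mid\mathbf Q)\ge R(\mathcal O(\mathbf P)\mid\mathbf P)$ for all such pairs.

**Definition 1.3 (Factor distributions).** Fix $\kappa\ge1$. A distribution on $[0,1]^p$ has *$d$ factors* if it is the law of $\phi(\xi)$, where $\phi:[0,1]^d\to[0,1]^p$ is a nondecreasing Borel map and $\xi$ has a density in $[1/\kappa,\kappa]$ on $[0,1]^d$.

The learner knows $d$ and $\kappa$. It does not know $\phi$ and never observes $\xi$. For $p=d$, the definition allows arbitrary coordinate marginals joined by a copula with density in $[1/\kappa,\kappa]$. By taking successive conditional quantiles, it also covers every law in which each coordinate is stochastically increasing in the earlier ones. Atoms and singular laws are permitted.

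**Theorem 1.2 (Informal).** For strongly monotone problems whose items have $d\ge2$ factors, one call per round to an $\alpha$-approximation oracle gives $\alpha$-regret $\widetilde O(\sqrt n\,T^{1-1/d})$, independently of $p$. Capped at $T$, this rate is optimal up to logarithmic factors, even under full feedback.

In several dimensions, lowering the empirical CDF no longer produces a dominating distribution. We instead move a little mass from each sample to its coordinatewise maxima with other samples. A minimax argument then supplies a still larger distribution that is close to the truth in Hellinger distance.

### 1.3 Preliminaries

Write $Pf=\int f\,dP$, $\ell=\log(2nT)$ and $\mathrm{clip}(z)=\min\{1,\max\{0,z\}\}$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The letters $c,C$ denote positive constants that may change from line to line.

For a distribution $P$ on $[0,1]$ with CDF $F$, the *shading* $\mathsf{Sh}_\gamma(P)$ is the distribution on $[0,1]$ whose CDF on $[0,1)$ is $\bigl(F-\sqrt{2\gamma F(1-F)}-\gamma\bigr)_+$.

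**Lemma 1.3 (Hu and Ghuge, 2026, Lemmas 1.7 and 2.5).**

(a) $H^2(P,\mathsf{Sh}_\gamma(P))\le C\gamma\log(e+1/\gamma)$.

(b) For every policy and all product distributions,
$$|R(\sigma\mid\mathbf P)-R(\sigma\mid\mathbf Q)|\le2\sqrt2\,\Bigl(\sum_i\pi_i^{\mathbf P}(\sigma)H^2(P_i,Q_i)\Bigr)^{1/2}.$$

Part (a) comes from Guo et al. (2021). Part (b) is stated for items in $[0,1]$, and it transfers to $[0,1]^p$ by a Borel isomorphism.

A class *$\gamma$-shatters* $x_1,\dots,x_v$ if there are levels $r_j$ such that, for every sign vector $\varepsilon$, some $g$ in the class satisfies $\varepsilon_j(g(x_j)-r_j)\ge\gamma$ for all $j$.

**Lemma 1.4 (Alon et al., 1997).** Let $M\ge2$ and $v\ge1$. Suppose a class of $[0,1]$-valued functions on at most $M$ points does not $\frac1{16}$-shatter more than $v$ points. Then it has a $\frac14$-net in the supremum norm of size at most $\exp(Cv\log^2M)$.

The next two lemmas are standard. The second is the counting argument of Agarwal et al. (2026).

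**Lemma 1.5.** For every class $\mathcal G$, the sequence $W_m=W_m(\mathcal G)$ is nondecreasing, and the following hold.

(a) $W_{qm}\ge\sqrt{q/3}\,W_m$ for every integer $q\ge1$. Hence $W_T\ge\sqrt{T/(6m)}\,W_m$ for $m\le T$.

(b) If $\mathcal G$ $\gamma$-shatters $2v$ points, then $W_v\ge2\gamma v$.

*Proof.* Appending a pair with $x_j=y_j$ proves monotonicity. For (a), repeat each pair $q$ times. Its coefficient becomes a sum $S_j$ of $q$ signs, which has the law of $\varepsilon_j|S_j|$. Apply Jensen's inequality to the magnitudes, using $\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}/(\mathbb ES_j^4)^{1/2}\ge\sqrt{q/3}$.

For (b), pair up the shattered points and prescribe the sign $\varepsilon_j$ at $x_j$ and $-\varepsilon_j$ at $y_j$. The levels contribute zero in expectation. ∎

**Lemma 1.6.** Let $\rho_0,\rho_1,\dots\ge0$ be deterministic. Suppose that, with probability at least $1-2/T$, every round satisfies
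$$\alpha\,\mathrm{OPT}(\mathbf D)-R(\sigma^t\mid\mathbf D)\le C\Bigl(\sum_i\pi_i^{\mathbf D}(\sigma^t)\rho_{N_i^t}\Bigr)^{1/2}+\frac1T .$$
Then the expected $\alpha$-regret is at most $C\sqrt{nT\sum_{m<T}\rho_m}+3$.

*Proof.* Given the past, $\pi_i^{\mathbf D}(\sigma^t)$ is the probability that the count $N_i^t$ increases. Hence $\mathbb E\sum_t\pi_i^{\mathbf D}(\sigma^t)\rho_{N_i^t}\le\sum_{m<T}\rho_m$ for each $i$. Apply Cauchy–Schwarz across rounds. The exceptional event contributes at most $2$. ∎

### 1.4 Further Related Work

Zhuo and Nagarajan (2026) also improve the regret for monotone problems. Guo et al. (2021) determine the sample complexity of learning on product distributions for finite supports and for strongly monotone problems. Cai and Daskalakis (2017) pass from one coordinate to a product by a hybrid argument that adds the $n$ errors.

The closest results to Theorem 1.1 are those of Hu and Ghuge (2026) and Harada et al. (2026). We use the variance telescoping of Hu and Ghuge's Proposition A.3. Their algorithm-specific lower bound also suggested placing a sum over all items inside one bounded function. Integration over levels, as a route to variance bounds, appears in both papers. The use of supremum-norm nets to localize a worst-case Rademacher complexity follows Srebro et al. (2010).

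The special role of dimension two for upper sets is classical in empirical process theory (Dudley, 1999), matching (Leighton and Shor, 1989) and isotonic regression (Han et al., 2019). Lemma 3.2 is an elementary estimate of this kind. The new steps in Section 3 are the optimistic distribution and the passage from upper sets to Hellinger distance.

## 2 Regular Stochastic Optimization

In this section we prove the following form of Theorem 1.1. All constants are absolute.

**Theorem 2.1.** Let $\mathcal F$ be a regularity class and let $W=W_T(\mathcal F_n)$.

(a) For every problem with an $\mathcal F$-regular $\alpha$-approximation oracle, Algorithm 1 has expected $\alpha$-regret at most $C\ell^2\sqrt n\,W$ under every product distribution.

(b) If, in addition, $\mathcal X=[0,1]$ and the problem is monotone, then the algorithm of Hu and Ghuge satisfies the same bound.

(c) There is a problem with finitely many policies, each $\mathcal F$-regular at every product distribution, on which every learner has expected regret at least $c\min\{T,\sqrt n\,W\}/\sqrt\ell$ under some product distribution. This holds under full feedback.

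Put $k:=6W^2/T$. Since $\mathcal F\subseteq\mathcal F_n$, we have $W_1(\mathcal F_n)=1$. Lemma 1.5 therefore gives
$$k\ge1,\qquad W_m(\mathcal F_n)\le\sqrt{km}\quad(m\le T).\tag{1}$$
We will show that each item behaves, for the learner's purposes, as if it had only $k$ outcomes.

### 2.1 Estimating a Single Item

Write $P\approx_\rho Q$ if, for all $f\in\mathcal F$ and $\tau\in[0,1]$,
$$|Pf-Qf|\le\sqrt{\rho\,\bigl(P(f-\tau)^2+Q(f-\tau)^2+1/n\bigr)}+\rho.\tag{2}$$

**Lemma 2.2.**

(a) If $P\approx_\rho Q$, then $|Pf-Qf|\le3\sqrt{\rho(\mathrm{Var}_Pf+1/n)}+5\rho$ for all $f\in\mathcal F$.

(b) If $P\approx_\rho Q$ and $Q\approx_\rho Q'$, then $P\approx_{C\rho}Q'$.

(c) $P\approx_\rho Q$ whenever $\rho\ge4H^2(P,Q)$.

*Proof.* The function $u=(f-\tau)_+^2/2$ belongs to $\mathcal F$ and satisfies $u^2\le u$. Applying (2) to $u$ with center $0$ gives
$$Qu-Pu\le\tfrac12(Pu+Qu+1/n)+\tfrac32\rho,$$
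so $Qu\le3Pu+1/n+3\rho$. The same holds for $u=(\tau-f)_+^2/2$, by applying (2) to $1-u\in\mathcal F$ with center $1$. Adding the two bounds,
$$Q(f-\tau)^2\le3P(f-\tau)^2+4/n+12\rho.\tag{3}$$
Substituting (3) into (2) with $\tau=Pf$ proves (a). For (b), apply (a) to both pairs and bound $\mathrm{Var}_Qf\le Q(f-\tau)^2$ by (3).

For (c), factor $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. Cauchy–Schwarz gives $|Pf-Qf|\le2H(P,Q)\sqrt{P(f-\tau)^2+Q(f-\tau)^2}$. ∎

Let $\rho_0=1$ and $\rho_m=C_0k\ell^3/m$ for $m\ge1$, where $C_0$ is a large constant. The next lemma is our main estimate.

**Lemma 2.3 (Slicing lemma).** Let $\widehat P$ be the empirical distribution of $m\in[T]$ independent samples from any distribution $P$. Then $\widehat P\approx_{\rho_m}P$ with probability at least $1-1/(nT^2)$.

*Proof.* Fix $x,y\in\mathcal X^m$ and let $\nu$ be the counting measure on these $2m$ points. For $J\subseteq[m]$, put
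$$S_J(g)=\sum_{j\in J}\varepsilon_j\bigl(g(x_j)-g(y_j)\bigr).$$
We first show that, with probability at least $1-1/(nT^3)$ over the signs,
$$|S_{[m]}(f)|\le C\sqrt{k\ell^3\bigl(\nu(f-\tau)^2+m/n\bigr)}\qquad\text{for all }f\in\mathcal F,\ \tau\in[0,1].\tag{4}$$
Let $a=n^{-1/2}$. For real $t$, the *slice* $f_t=\mathrm{clip}((f-t)/a)$ belongs to $\mathcal F_n$, because $af_t$ is a nondecreasing contraction of $f$.

*Step 1: a small family of index sets.* If $\mathcal F_n$ $\frac1{16}$-shatters $2v$ of the points, then $v\le m$. Lemma 1.5(b) and (1) give $v/8\le\sqrt{kv}$, so $v\le64k$. By Lemma 1.4, $\mathcal F_n$ has a $\frac14$-net on these points of size at most $\exp(Ck\ell^2)$.

For each element $\tilde g$ of the net, form the two sets
$$\{j:\max(\tilde g(x_j),\tilde g(y_j))>\tfrac12\}\quad\text{and}\quad\{j:\min(\tilde g(x_j),\tilde g(y_j))<\tfrac12\}.$$
Let $\mathcal J$ be the family of all these sets. If $\tilde g$ approximates $f_{t-a}$, the first set $J$ satisfies
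$$\{j:\max(f(x_j),f(y_j))>t\}\subseteq J\subseteq\{j:\max(f(x_j),f(y_j))>t-a\}.\tag{5}$$
If $\tilde g$ approximates $f_t$, the second set $J$ satisfies
$$\{j:\min(f(x_j),f(y_j))<t\}\subseteq J\subseteq\{j:\min(f(x_j),f(y_j))<t+a\}.\tag{6}$$

*Step 2: concentration on each set.* For fixed $J$, the variable $\sup_{g\in\mathcal F_n}S_J(g)$ has mean at most $\sqrt{k|J|}$ by (1). Changing one sign changes it by at most $2$. The same statements hold for $-S_J$. McDiarmid's inequality and a union bound show that, with probability at least $1-1/(nT^3)$,
$$|S_J(g)|\le C\ell\sqrt{k|J|}\qquad\text{for all }J\in\mathcal J,\ g\in\mathcal F_n.\tag{7}$$

*Step 3: summing the slices.* We have $(f-\tau)_+=a\sum_{0\le s\le\sqrt n}f_{\tau+sa}$. Let $M_s=\nu\{f>\tau+sa\}$.

Choose $J$ as in (5) for $t=\tau+sa$. The slice $f_t$ vanishes on all pairs outside $J$, so $S_{[m]}(f_t)=S_J(f_t)$. Moreover $|J|\le m$, and $|J|\le M_{s-1}$ when $s\ge2$. By (7),
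$$|S_{[m]}((f-\tau)_+)|\le C\ell\sqrt k\,\Bigl(2a\sqrt m+a\sum_{1\le s\le\sqrt n}\sqrt{M_s}\Bigr).$$
A point with $f-\tau=z>0$ contributes at most $z^2/a^2$ to $\sum_ssM_s$. Hence Cauchy–Schwarz gives
$$a\sum_s\sqrt{M_s}\le\Bigl(\sum_{1\le s\le\sqrt n}\frac1s\Bigr)^{1/2}\Bigl(a^2\sum_ssM_s\Bigr)^{1/2}\le C\sqrt{\ell\,\nu(f-\tau)^2}.$$
The negative part is $(\tau-f)_+=a\sum_{0\le s\le\sqrt n}(1-f_{\tau-(s+1)a})$. It is bounded in the same way, using (6) with $t=\tau-sa$. This proves (4).

*Step 4: symmetrization.* For a distribution $Q$, define
$$Z(Q)=\sup_{f,\tau}\Bigl[|\widehat Pf-Qf|-\sqrt{\rho_m\bigl(\widehat P(f-\tau)^2+Q(f-\tau)^2+1/n\bigr)}\Bigr]\le1 .$$
Let $\widehat P'$ come from an independent sample of size $m$. Swapping the $j$th points of the two samples preserves their joint law and the measure $\widehat P+\widehat P'$. Thus (4) gives $\mathbb P(Z(\widehat P')>0)\le1/(nT^3)$.

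The expression in brackets is convex in $Q$, so $Z(P)\le\mathbb E[Z(\widehat P')\mid\widehat P]$. It follows that $\mathbb EZ(P)_+\le1/(nT^3)$. By Markov's inequality, $Z(P)\le1/T\le\rho_m$ with probability at least $1-1/(nT^2)$. ∎

### 2.2 The Online Algorithm and Its Analysis

> **Algorithm 1.** In each round $t$:
> 1. For each item $i$, put $m=N_i^t$ and $\mathcal K_i^t=\{P:P\approx_{\rho_m}\widehat D_{i,m}\}$. If $m=0$, let $\mathcal K_i^t$ contain all distributions.
> 2. Among product distributions with marginals in these sets, choose $\mathbf P^t$ maximizing $R(\mathcal O(\mathbf P)\mid\mathbf P)$ to within $1/T$.
> 3. Run $\sigma^t=\mathcal O(\mathbf P^t)$ and record the probed outcomes.

The analysis uses the following stability bound. The term $1/n$ in (2) is harmless here because an execution has at most $n$ probes.

**Lemma 2.4 (Stability lemma).** Let $\sigma$ be $\mathcal F$-regular at $\mathbf P$, and suppose that $P_i\approx_{r_i}D_i$ for every $i$. Then
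$$|R(\sigma\mid\mathbf P)-R(\sigma\mid\mathbf D)|\le C\sqrt A,\qquad\text{where }A=\sum_i\pi_i^{\mathbf D}(\sigma)\,r_i .$$

*Proof.* We may assume $A\le1$. Run $\sigma$ under $\mathbf D$. After $s$ probes, let $Y_s\in[0,1]$ be the expected reward from continuing under $\mathbf P$. Thus $Y_0=R(\sigma\mid\mathbf P)$, and the last value is the realized reward.

If the next item is $i$, with continuation function $f$ under $\mathbf P$, put $e_s=P_if-D_if$ and $v_s=\mathrm{Var}_{D_i}f$. Since $Y_s=P_if$, conditionally on the history $h_s$ we have
$$\mathbb E[Y_{s+1}\mid h_s]=Y_s-e_s,\qquad \mathbb E[Y_{s+1}^2\mid h_s]\ge v_s+Y_s^2-2|e_s|.$$
Let $S=\mathbb E\sum_s|e_s|$. Summing over the execution gives
$$R(\sigma\mid\mathbf P)-R(\sigma\mid\mathbf D)=\mathbb E\sum_se_s,\qquad\mathbb E\sum_sv_s\le1+2S.\tag{8}$$
By Lemma 2.2(a) and Cauchy–Schwarz,
$$S\le3\Bigl(A\cdot\mathbb E\sum_s(v_s+1/n)\Bigr)^{1/2}+5A\le3\sqrt{A(2+2S)}+5A.$$
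Since $A\le1$, this implies $S\le C\sqrt A$. ∎

*Proof of Theorem 2.1(a).* By Lemma 2.3, with probability at least $1-1/T$ we have $D_i\in\mathcal K_i^t$ for all $i$ and $t$. On this event,
$$R(\sigma^t\mid\mathbf P^t)\ge\alpha\,\mathrm{OPT}(\mathbf D)-1/T.$$
Lemma 2.2(b) also gives $P_i^t\approx_{C\rho_m}D_i$ for $m=N_i^t$. Lemma 2.4 now verifies the hypothesis of Lemma 1.6. Since $\sum_{m<T}\rho_m\le Ck\ell^4$, the expected $\alpha$-regret is at most $C\ell^2\sqrt{nkT}+3\le C\ell^2\sqrt n\,W$. ∎

*Proof of Theorem 2.1(b).* The algorithm of Hu and Ghuge runs $\mathcal O(\mathbf P^t)$ with $P_i^t=\mathsf{Sh}_{4\lambda/m}(\widehat D_{i,m})$, where $m=N_i^t$ and $\lambda=\log(2nT^2(T+1))$. For $m=0$ it uses the point mass at $1$.

Their Theorem 2.3 states that $\mathbf D\preceq\mathbf P^t$ in all rounds, with probability at least $1-1/(T+1)$. On that event, monotonicity gives $R(\sigma^t\mid\mathbf P^t)\ge\alpha\,\mathrm{OPT}(\mathbf D)$.

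By Lemma 1.3(a), $H^2(P_i^t,\widehat D_{i,m})\le C\ell^2/m$. Lemmas 2.2 and 2.3 then give $P_i^t\approx_{C\rho_m}D_i$ for all $i,t$, outside an event of probability $1/T$. We conclude as in part (a). ∎

### 2.3 A Matching Lower Bound

We show that any hard one-item problem can be amplified by a factor $\sqrt n$.

A *one-item task* consists of a finite set $\mathcal G$ of functions $\mathcal X\to[0,1]$, a real offset $b_g$ for each $g\in\mathcal G$, and a finitely supported prior on distributions $D$. Let $S$ be a sample of size $T$ from $D$. The *gap* of the task is $\mu^*-\mu$, where
$$\mu^*=\mathbb E\max_g(Dg-b_g),\qquad\mu=\mathbb E\,\beta(S),\qquad\beta(S)=\max_g\mathbb E[Dg-b_g\mid S].$$

**Lemma 2.5 (Amplification lemma).** Suppose a task has gap at least $\Delta>0$. Put $\eta=\min\{1,\sqrt n\Delta\}$ and $L=1+\sqrt{\log(8/\eta)}$. For each $(g_1,\dots,g_n)\in\mathcal G^n$, include a policy that probes all items in order and receives $\chi(Z)$, where
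$$Z=\frac1{\sqrt n}\sum_{i=1}^n\bigl(g_i(X_i)-b_{g_i}-\mu^*\bigr),\qquad\chi(z)=\mathrm{clip}\Bigl(\frac12+\frac z{2L}\Bigr).$$
On this problem, every learner has expected regret at least $T\eta/(4L)$ under some product of distributions from the prior.

*Proof.* Draw $D_1,\dots,D_n$ independently from the prior and fix a round. We may give the learner a sample $S_i$ of size $T$ from each $D_i$, which includes its past observations and is separate from the current outcome.

Condition on these samples and on the learner's randomness. The chosen functions $g_i$ are then fixed. The variables $Y_i=g_i(X_i)-b_{g_i}$ are conditionally independent, with conditional means $\bar Y_i\le\beta(S_i)$. Hence $Z\le Z'-\eta$, where
$$Z'=\frac1{\sqrt n}\sum_i(Y_i-\bar Y_i)+\frac1{\sqrt n}\sum_i(\beta(S_i)-\mu).$$
Conditionally, each $Y_i$ lies in an interval of length one. The variables $\beta(S_i)$ are independent and also lie in an interval of length one. Two applications of Hoeffding's lemma give $\mathbb Ee^{\lambda Z'}\le e^{\lambda^2/4}$ for all real $\lambda$. Therefore $\mathbb P(|Z'|>u)\le2e^{-u^2}$, and
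$$\mathbb E(|Z'|-L+1)_+\le2e^{-(L-1)^2}=\eta/4.$$
The function $\chi$ differs from $\frac12+\frac z{2L}$ by $(|z|-L)_+/(2L)$ in absolute value. Since $\mathbb EZ'=0$ and $\eta\le1$, the learner's expected reward is at most
$$\mathbb E\chi(Z'-\eta)\le\frac12-\frac\eta{2L}+\frac\eta{8L}.$$

Now consider the policy that chooses each $g_i$ to maximize $D_ig-b_g$. Its variable $Z$ has the form of $Z'$, with $D_i$ in place of $S_i$ and $\mu^*$ in place of $\mu$. It thus has mean zero and the same tail bound, so $\mathbb E\,\mathrm{OPT}(\mathbf D)\ge\frac12-\frac\eta{8L}$.

Each round contributes at least $\eta/(4L)$ on average over the prior. Summing over rounds proves the lemma. ∎

*Proof of Theorem 2.1(c).* Let $M=27T$. By Lemma 1.5, $W_M(\mathcal F_n)\ge3W$. Choose pairs $(x_j,y_j)_{j\le M}$ and a finite set $\mathcal G\subseteq\mathcal F_n$ with
$$\mathbb E\max_{g\in\mathcal G}\sum_{j\le M}\varepsilon_j(g(x_j)-g(y_j))\ge2W.$$
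For a uniform sign vector $\varepsilon$, let $D_\varepsilon$ pick a uniform index $j$ and return $x_j$ if $\varepsilon_j=1$ and $y_j$ otherwise. With $b_g=\mathbb E_\varepsilon D_\varepsilon g$, we have
$$D_\varepsilon g-b_g=\frac1{2M}\sum_j\varepsilon_j(g(x_j)-g(y_j)).$$
Thus $\mu^*\ge W/M$.

Revealing the sampled indices and their signs can only increase $\mu$. At most $T$ indices are sampled, independently of $\varepsilon$, and the other signs have conditional mean zero. Hence $\mu\le W/(2M)$, and the gap is at least $\Delta=W/(54T)$. Since $W\ge\sqrt{T/3}$, we have $L\le C\sqrt\ell$. Lemma 2.5 gives the claimed regret.

It remains to check regularity. Under any product distribution, a continuation function of item $i$ has the form $x\mapsto\mathbb E\chi(g_i(x)/\sqrt n+\zeta)$, where the law of $\zeta$ does not depend on $x$. This is a nondecreasing contraction of $g_i/\sqrt n\in\mathcal F$, so it lies in $\mathcal F$. ∎

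**Remark 2.6.** The theorem also determines the sample complexity. With $T$ samples of every item, the optimal expected error is $\widetilde\Theta(\min\{1,\sqrt n\,W/T\})$. For the upper bound, return the policy of a uniformly random round. The lower bound was proved above for a learner that holds $T$ samples.

## 3 Monotone Stochastic Optimization with Vector-Valued Items

Let $\mathcal X=[0,1]^p$, with top element $\mathbf 1$ and coordinatewise maximum $x\vee y$. For $p\ge2$, monotone functions shatter arbitrarily large antichains. Theorem 2.1(c) then gives regret $\widetilde\Omega(T)$, so some assumption on the distributions is needed. In this section, constants may depend on $d$ and $\kappa$, but not on $p$.

**Theorem 3.1.** Fix $d\ge2$ and $\kappa\ge1$.

(a) Suppose a problem and its $\alpha$-approximation oracle are strongly monotone, and every $D_i$ has $d$ factors. Then Algorithm 2 has expected $\alpha$-regret at most $C\ell^C\sqrt n\,T^{1-1/d}$.

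(b) For $p=d$, there is a problem whose rewards are nondecreasing in every outcome and on which every learner has expected regret at least $c\min\{T,\sqrt n\,T^{1-1/d}\}/\sqrt\ell$ under some product of $d$-factor distributions. This holds under full feedback.

As in Hu and Ghuge (2026), we aim for a sandwich $D_i\preceq E_i\preceq U_i$, where $E_i$ is computed from the data and $U_i$ is close to $D_i$ in Hellinger distance. Both distributions need new constructions.

### 3.1 Concentration on Upper Sets

Fix a $d$-factor distribution $D$, and let $\widehat D$ be the empirical distribution of $m\in[T]$ samples. Put $q(A)=\min\{D(A),1-D(A)\}$. For a sample point $x$, let
$$\mathrm{up}(x)=\widehat D\{y:y\ge x\},\qquad\mathrm{dn}(x)=\widehat D\{y:y\le x\}.$$
Finally, let $\Lambda=\max\{\widehat D(1/\mathrm{up}),\widehat D(1/\mathrm{dn})\}\ge1$ and $\gamma_m=C_1\ell^{2d+4}m^{-2/d}$, where $C_1$ is a large constant.

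**Lemma 3.2.** With probability at least $1-1/(nT^2)$, we have $\Lambda\le C\ell^{d+2}$, and every upper set $A$ satisfies
$$|\widehat D(A)-D(A)|\le\sqrt{\gamma_mq(A)}+\gamma_m.\tag{9}$$

*Proof.* Let $\lambda$ and $\hat\lambda$ be the true and empirical laws of the hidden vector $\xi$, and let $|\cdot|$ denote volume. Preimages under $\phi$ of upper sets are upper sets, and their complements are lower sets. For (9), it therefore suffices to prove
$$|\hat\lambda(A)-\lambda(A)|\le\sqrt{\gamma_m\lambda(A)}+\gamma_m$$
for lower sets $A\subseteq[0,1]^d$. The same bound for upper sets follows by reflection.

The argument uses a fixed family of at most $Cm\ell^d$ boxes, including reflections. By Bernstein's inequality, with the required probability every box $Q$ in the family satisfies
$$|\hat\lambda(Q)-\lambda(Q)|\le C\ell\bigl(\sqrt{|Q|/m}+1/m\bigr).\tag{10}$$

Let $K=\lceil\log_2m\rceil$. A *block* is a box $B=\prod_{r=1}^d(2^{-j_r-1},2^{-j_r}]$ with $0\le j_r<K$. The points outside all blocks lie in $d$ slabs of volume at most $1/m$. Their true and empirical masses are at most $C\ell/m$, and the same holds for any block with $m|B|\le1$.

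Every point of $B$ dominates the box $B_0=\prod_r[0,2^{-j_r-1}]$, which has volume $|B|$. So if a lower set $A$ meets $B$, then $|B|\le\kappa\lambda(A)$.

Suppose that $A$ meets $B$ and $m|B|>1$. Subdivide $B$ dyadically to the depth $J$ with $2^{Jd}\le m|B|<2^{(J+1)d}$. Call a cell *cut* if it meets both $A$ and its complement. Each diagonal chain of cells at a given depth contains at most one cut cell. Hence there are at most $d\,2^{j(d-1)}$ cut cells at depth $j$.

It follows that $A\cap B$ is a disjoint union of at most $C2^{j(d-1)}$ cells at each depth $j\le J$, together with a subset of the cut cells at depth $J$. By (10),
$$|(\hat\lambda-\lambda)(A\cap B)|\le C\ell\sum_{j=0}^J2^{j(d/2-1)}\sqrt{\frac{|B|}m}+C\ell\,\frac{2^{J(d-1)}}m\le C\ell^2|B|^{1-1/d}m^{-1/d}.$$
Since $d\ge2$, this is at most $C\ell^2\sqrt{\lambda(A)}\,m^{-1/d}$. Summing over the $K^d$ blocks proves (9).

It remains to bound $\Lambda$. If $m|B|\ge C\ell^2$, then (10) gives $\hat\lambda(B)\le2\kappa|B|$ and $\hat\lambda(B_0)\ge|B|/(2\kappa)$. A sample whose hidden vector lies in $B$ has $\mathrm{dn}\ge\hat\lambda(B_0)$. So this block contributes at most $4\kappa^2$ to $\widehat D(1/\mathrm{dn})$.

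Every other block, and every slab, contains at most $C\ell^2$ samples. Each of them contributes at most $1$, because $\mathrm{dn}\ge1/m$. Thus $\widehat D(1/\mathrm{dn})\le C\ell^{d+2}$, and reflection gives the same bound for $\widehat D(1/\mathrm{up})$. ∎

### 3.2 Constructing Optimistic Distributions

Write $\gamma=\gamma_m$. If $m=0$ or $\gamma>1$, the optimistic distribution $E$ is the point mass $\delta_{\mathbf 1}$. Otherwise, define a finite measure $N$ and a rate $\theta$ by
$$N(dy)=\frac{\widehat D(dy)}{\sqrt{\mathrm{up}(y)}}+\sqrt\gamma\,\delta_{\mathbf 1}(dy),\qquad\theta(x)=7\sqrt{\frac\gamma{\mathrm{dn}(x)}}.$$
We obtain $E$ from $\widehat D$ by moving the mass of each sample point $x$.

- If $\theta(x)N(\mathcal X)\le1$, then for each atom $y$ of $N$, a fraction $\theta(x)N(\{y\})$ moves to $x\vee y$. The rest stays at $x$.
- Otherwise all of the mass moves to $\mathbf 1$.

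The result has at most $m^2+1$ atoms and is computable in time polynomial in $m$ and $p$.

**Lemma 3.3.** Suppose $\gamma\le1$. On the event of Lemma 3.2, every upper set $A$ satisfies
$$D(A)\le E(A)\le D(A)+\sqrt{\rho\,q(A)}+\rho,\qquad\text{where }\rho=C\ell^C\gamma.$$

*Proof.* Assume that $A$ is nonempty, so $\mathbf 1\in A$. Put $z=\widehat D(A)$ and $\hat q=\min\{z,1-z\}$. From (9) we get $q(A)\le2\hat q+3\gamma$, and hence
$$D(A)-z\le\min\{1-z,\ \sqrt{2\gamma\hat q}+3\gamma\}.\tag{11}$$

*Lower bound.* No mass leaves $A$. Sample points in $A$ have $\mathrm{up}\le z$, so $N(A)\ge\sqrt z+\sqrt\gamma$. Sample points outside $A$ have $\mathrm{dn}\le1-z$. Since $x\vee y\in A$ whenever $y\in A$,
$$E(A)-z\ge\min\bigl\{1-z,\ 7\sqrt{\gamma(1-z)}\,(\sqrt z+\sqrt\gamma)\bigr\}.$$
If $z\le\frac12$, or if $z>\frac12$ and $\hat q\ge\gamma$, the second term is at least $\sqrt{2\gamma\hat q}+3\gamma$. In the remaining case it is at least $\hat q=1-z$. By (11), $E(A)\ge D(A)$.

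*Upper bound.* We have $N(\mathcal X)\le2\sqrt\Lambda$. By Markov's inequality for $\theta^2$, the points with $\theta(x)N(\mathcal X)>1$ carry mass at most $196\gamma\Lambda^2$. The term $\sqrt\gamma\,\delta_{\mathbf 1}$ of $N$ moves mass at most $7\gamma\sqrt\Lambda$.

Let $\hat X,\hat Y$ be independent draws from $\widehat D$. By Cauchy–Schwarz, the remaining mass entering $A$ is at most
$$7\sqrt\gamma\;\mathbb E\Biggl[\frac{\mathbb 1\{\hat X\notin A,\ \hat X\vee\hat Y\in A\}}{\sqrt{\mathrm{dn}(\hat X)\,\mathrm{up}(\hat Y)}}\Biggr]\le7\sqrt\gamma\,\Lambda\sqrt w,$$
where $w=\mathbb P(\hat X\notin A,\ \hat X\vee\hat Y\in A)$.

We bound $w$ in two ways. First, (9) gives $w\le1-z\le2(1-D(A))+2\gamma$. Second, integrating (9) over superlevel sets gives $\widehat Df\le2Df+2\gamma$ for every nondecreasing Borel $f:\mathcal X\to[0,1]$. Applying this in each variable gives
$$w\le4\,\mathbb P\bigl(\phi(\xi)\vee\phi(\xi')\in A\bigr)+6\gamma,$$
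where $\xi'$ is an independent copy of $\xi$. Now $\phi(\xi)\vee\phi(\xi')\le\phi(\xi\vee\xi')$, and $\xi\vee\xi'$ has density at most $2^d\kappa^2$. The last probability is therefore at most $2^d\kappa^3D(A)$.

Together these bounds give $w\le C(q(A)+\gamma)$. Using (9) once more,
$$E(A)-D(A)\le C\Lambda^2\bigl(\sqrt{\gamma q(A)}+\gamma\bigr).$$
The bound on $\Lambda$ completes the proof. ∎

The next lemma turns this estimate into the upper half of the sandwich. It holds for arbitrary distributions.

**Lemma 3.4.** Suppose that $E(A)\le D(A)+\sqrt{\rho\,q(A)}+\rho$ for every upper set $A$. Then some distribution $U\succeq E$ satisfies $H^2(D,U)\le C\rho\log(e+1/\rho)$.

*Proof.* Let $\mathcal B$ be the set of distributions satisfying this Hellinger bound, with the constant of Lemma 1.3(a). It is convex and weakly compact, because $H^2(D,\cdot)$ is convex and weakly lower semicontinuous. Let $\mathcal M$ be the convex set of continuous nondecreasing functions $f:\mathcal X\to[0,1]$ with $f(\mathbf 1)=1$.

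Fix $f\in\mathcal M$, and let $D^f$ and $E^f$ be the laws of $f$ under $D$ and $E$. Apply the hypothesis to the sets $\{f>t\}$. Since $\min\{u,1-u\}\le2u(1-u)$, we get $E^f\preceq\mathsf{Sh}_\rho(D^f)$.

Write $\mathsf{Sh}_\rho(D^f)$ as a part with density $h$ with respect to $D^f$, plus a singular part of mass $s$. Define
$$U_f=(h\circ f)\,D+s\,\delta_{\mathbf 1}.$$
Then
$$H^2(D,U_f)\le1-D^f\sqrt h=H^2(D^f,\mathsf{Sh}_\rho(D^f)),$$
so $U_f\in\mathcal B$. Moreover, $U_ff$ is at least the mean of $\mathsf{Sh}_\rho(D^f)$, which is at least $Ef$.

The map $(U,f)\mapsto Uf-Ef$ is affine and continuous in each argument. Sion's minimax theorem gives
$$\max_{U\in\mathcal B}\,\inf_{f\in\mathcal M}(Uf-Ef)=\inf_{f\in\mathcal M}\,\max_{U\in\mathcal B}(Uf-Ef)\ge0.$$
So one $U\in\mathcal B$ satisfies $Uf\ge Ef$ for all $f\in\mathcal M$. Indicators of nonempty closed upper sets are decreasing limits of functions in $\mathcal M$, so $U(A)\ge E(A)$ for these sets. Inner regularity extends the inequality to all upper sets. ∎

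### 3.3 The Regret Bounds

> **Algorithm 2.** In each round $t$, construct $E_i^t$ from the observations of item $i$ as in Section 3.2. Run $\sigma^t=\mathcal O(\mathbf E^t)$, where $\mathbf E^t=\prod_iE_i^t$, and record the probed outcomes.

*Proof of Theorem 3.1(a).* With probability at least $1-1/T$, Lemma 3.2 holds for all items and sample sizes. On this event, Lemmas 3.3 and 3.4 give distributions with
$$D_i\preceq E_i^t\preceq U_i^t,\qquad H^2(D_i,U_i^t)\le C\ell^C\max\{1,N_i^t\}^{-2/d}.$$
When $m=0$ or $\gamma_m>1$, the same bounds hold with $U_i^t=\delta_{\mathbf 1}$. Strong monotonicity yields
$$\alpha\,\mathrm{OPT}(\mathbf D)\le\alpha\,\mathrm{OPT}(\mathbf E^t)\le R(\sigma^t\mid\mathbf E^t)\le R(\sigma^t\mid\mathbf U^t).$$
Apply Lemma 1.3(b) to $\mathbf D$ and $\mathbf U^t$, followed by Lemma 1.6. Since $\sum_{m=1}^Tm^{-2/d}\le C\ell\,T^{1-2/d}$, the expected $\alpha$-regret is at most $C\ell^C\sqrt n\,T^{1-1/d}$. ∎

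*Proof of Theorem 3.1(b).* Let $K=\lceil(2T)^{1/d}\rceil$. Divide $[0,1]^d$ into $K^d$ equal cubes indexed by $z\in\{0,\dots,K-1\}^d$, and write $|z|=\sum_rz_r$. Some level $\mathcal L=\{z:|z|=h\}$ contains at least $K^{d-1}/d$ cubes.

Give each $z\in\mathcal L$ an independent uniform sign $\varepsilon_z$. Call a cube *high* if $|z|>h$, or if $z\in\mathcal L$ and $\varepsilon_z=1$. Let $\phi_\varepsilon$ map cube $z$ to $(z+\frac12\mathbf 1)/K$ if it is high, and to $z/K$ otherwise. This map is nondecreasing, so the image $D_\varepsilon$ of the uniform distribution has $d$ factors.

For $J\subseteq\mathcal L$, let $g_J$ be the indicator of the upper set generated by the points $(z+\frac12\mathbf 1)/K$ with $z\in J$ or $|z|>h$. It equals $1$ at the image of cube $z$ exactly when $|z|>h$, or when $z\in J$ and $\varepsilon_z=1$. With $b_{g_J}=\mathbb E_\varepsilon D_\varepsilon g_J$, we get
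$$D_\varepsilon g_J-b_{g_J}=\frac1{2K^d}\sum_{z\in J}\varepsilon_z .$$
Thus $\mu^*=|\mathcal L|/(4K^d)$.

A sample of size $T$ reveals a given sign with probability at most $T/K^d\le\frac12$, independently of its value. Hence $\mu\le\mu^*/2$, and the gap is at least $1/(8dK)\ge cT^{-1/d}$. Lemma 2.5 gives the claimed regret. The rewards in that lemma are nondecreasing because each $g_J$ is. ∎

## 4 Applications

Table 1 lists the rates given by Theorem 2.1.

| Continuation functions | $W_T(\mathcal F_n)$ | Minimax regret |
|---|---|---|
| Nondecreasing on $[0,1]$ | $\sqrt T$ | $\sqrt{nT}$ |
| Superlevel sets in a family of VC dimension $v$ | $\sqrt{vT}$ | $\sqrt{nvT}$ |
| Variation at most $V\ge1$ on $[0,1]$ | $n^{1/4}\sqrt{VT}$ | $n^{3/4}\sqrt{VT}$ |
| Lipschitz in metric dimension $s\le2$ | $n^{s/4}\sqrt T$ | $n^{1/2+s/4}\sqrt T$ |
| Lipschitz in metric dimension $s>2$ | $\sqrt n\,T^{1-1/s}$ | $n\,T^{1-1/s}$ |
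| Nonincreasing in $x_1$ and Lipschitz in $x_2$ | $n^{1/4}\sqrt T$ | $n^{3/4}\sqrt T$ |

*Table 1: Rates for arbitrary distributions, up to logarithmic factors and capped at $T$. The first row was known, as were the finite-support and interval cases of the second.*

For upper bounds we use Dudley's inequality. If $\mathcal E(\gamma)$ bounds the logarithm of the $L_2$ covering number of $\mathcal G$ under every probability measure, then
$$W_T(\mathcal G)\le C\inf_{0\le\gamma_0\le1}\Bigl(\gamma_0T+\sqrt T\int_{\gamma_0}^1\sqrt{\mathcal E(\gamma)}\,d\gamma\Bigr).$$
One can take $\mathcal E(\gamma)=Cv\log(2/\gamma)$ for indicators of VC dimension $v$, and $\mathcal E(\gamma)=C/\gamma$ for monotone functions from the line to $[0,1]$ (van der Vaart and Wellner, 1996).

For lower bounds we use Lemma 1.5. A class that $\gamma$-shatters $v\ge2$ points has $W_T\ge c\gamma\min\{T,\sqrt{vT}\}$. In all cases, $W_T(\mathcal F_n)\ge\sqrt{T/3}$.

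### 4.1 Conditions on Superlevel Sets

Let $\mathcal A$ be a family of VC dimension $v$ that contains $\emptyset$, $\mathcal X$ and at least one other set. Let $\mathcal F$ consist of the functions whose sets $\{f>t\}$ all lie in $\mathcal A$. Then $\mathcal F_n=\mathcal F$.

Since $f=\int_0^1\mathbb 1\{f>t\}\,dt$, this class has the same complexity as the indicators of $\mathcal A$, namely $\Theta(\min\{T,\sqrt{vT}\})$. Such a condition therefore gives regret $\widetilde\Theta(\min\{T,\sqrt{nvT}\})$ if $v$ is finite and $\widetilde\Theta(T)$ otherwise.

Unions of $s$ intervals give the rate of Harada et al. (2026). For monotone functions on a partially ordered set, $v$ is the size of the largest antichain.

As another example, consider online matching with $p$ offline vertices and rewards scaled to $[0,1]$. The Bellman continuation functions are multiples of $\max\{c_0,\max_j(x_j+c_j)\}$, where $j$ ranges over the free vertices. Their sublevel sets are orthants, so $v=p$. The regret is $\widetilde O(\sqrt{npT})$ for arbitrary correlations among the weights of each arrival.

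### 4.2 Bounded Variation

If $\mathcal F$ consists of the functions of variation at most $V$, then $\mathcal F_n$ consists of those of variation at most $V\sqrt n$. Writing them as differences of monotone functions gives $\mathcal E(\gamma)\le CV\sqrt n/\gamma$. The class also $\frac12$-shatters $\lfloor V\sqrt n\rfloor$ points. This proves the third row.

The uniform separate variation condition of Hu and Ghuge implies $\mathcal F$-regularity, since continuation functions are averages of coordinate sections of the reward. Our lower-bound instance satisfies their condition, since each section is a contraction of a member of $\mathcal F$.

Thus $n^{3/4}\sqrt{VT}$ is the minimax rate under their variation condition alone. Theorem 2.1(b) also improves the dependence on $V$ for their algorithm from $V$ to $\sqrt V$.

### 4.3 Lipschitz Continuation Values

Let $\mathcal X$ be a metric space that has two points at distance at least one, and whose largest $\gamma$-separated sets have size $\Theta(\gamma^{-s})$ for $\gamma\le1$. Let $\mathcal F$ be the $1$-Lipschitz functions. Then $\mathcal F_n$ consists of the $\sqrt n$-Lipschitz functions, and rounding on a net gives
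$$\mathcal E(\gamma)\le C(\sqrt n/\gamma)^s\log(2/\gamma).$$
This class shatters every $r$-separated set with margin $\frac12\min\{1,\sqrt n\,r\}$. Taking $r=n^{-1/2}$ for $s\le2$ and $r=T^{-1/s}$ for $s>2$ matches Dudley's bound. In particular, $n^\beta\sqrt T$ occurs as a minimax rate for every $\beta\in[\frac12,1]$.

### 4.4 Correlated Knapsack with a Nonlinear Utility

Let each item have a size $x_1$ and a reward $x_2$ in $[0,1]$, both revealed when it is tried. The objective is a nondecreasing $[0,1]$-valued utility of the total reward collected before overflow. By backward induction, the Bellman continuation functions are nonincreasing in $x_1$ and nondecreasing in $x_2$.

**Lipschitz utilities.** If the utility is $1$-Lipschitz, then these functions are $1$-Lipschitz in $x_2$. To cover the magnified class, round $x_2$ to multiples of $\gamma/\sqrt n$ and cover one monotone function on each strip. This gives $\mathcal E(\gamma)\le C\sqrt n/\gamma^2$, and hence regret $\widetilde O(n^{3/4}\sqrt T)$ for arbitrary joint laws of size and reward. The lower bound for the class in the last row follows from Section 4.3 with $s=1$.

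**Arbitrary utilities.** Reverse the order of sizes, so that the continuation functions are nondecreasing. If $\mathbf P\preceq\mathbf D$, every term $e_s$ in (8) is nonpositive. The Bellman oracle is therefore strongly monotone. Theorem 3.1 gives regret $\widetilde O(\sqrt{nT})$ for two-factor items, even for a discontinuous utility such as the indicator of reaching a target.

## 5 Concluding Remarks

Up to logarithmic factors, the minimax regret under a regularity condition is determined by one item, viewed at the scale $n^{-1/2}$. In this worst-case sense, semi-bandit feedback costs no more than full feedback. For strongly monotone problems, one oracle call per round attains the optimal rate for every number of hidden factors.

The results have three limitations. First, the lower bounds concern the hardest problem in a class, and a particular problem may be easier. Second, the hard instance for bounded variation need not be monotone, so we do not settle Hu and Ghuge's question about the two assumptions combined. It shows that any improvement on $n^{3/4}$ must use monotonicity. Third, Algorithm 1 need not be efficient, and our oracle-efficient guarantees are confined to Theorems 2.1(b) and 3.1(a).

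## References

- A. Agarwal, R. Ghuge, V. Nagarajan and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2026. Preliminary version in FOCS 2024.
- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.
- Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. FOCS, 2017.
- R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.
- C. Guo, Z. Huang, Z. G. Tang and X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. COLT, 2021.
- Q. Han, T. Wang, S. Chatterjee and R. J. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 2019.
- T. Harada, Y. Kawase and H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
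- T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
- T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
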